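# How incomplete is StartSet? Repeated abducibles in random Horn theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Progol5 abduces head atoms by reasoning with contra-positives. Ray showed that this routine, StartSet, misses an atom when every proof of the example uses that atom more than once. This paper asks how often that happens, and how many uses are then needed.

Both questions are answered for sparse random ground definite programs on $n$ atoms, all of them abducible. Bodies have bounded length, single-premise clauses are subcritical, and the clause densities are non-degenerate. Facts are added in random order, and the task is to recover the fact that first makes a given goal true. The fraction of goals on which StartSet fails, when run without resource bounds, converges to the total size of the discontinuities in the growth of the least model. This limit can be zero, and it can be arbitrarily close to one.

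For a typical goal inside a discontinuity, the least number of uses of the missing fact has order $n^{1/(3\beta)}$. Here $\Gamma(2\beta+1)/\Gamma(\beta+1)^2=\kappa$, and $\kappa>1$ is an explicit curvature parameter. Every positive exponent occurs.

## 1 Introduction

The StartSet routine of Progol5 [MB00] is meant to find the single atoms that explain an example. Ray [Ray02] proved it incomplete with two programs, of two and three clauses, in which the explaining atom is needed twice. These examples leave open whether the defect is typical. They also suggest that it is local, and that tolerating a few repeated uses would remove most of it.

This paper tests that suggestion on random ground theories, under the regularity assumptions of section 2.2. Small configurations like Ray's turn out to be negligible. Nevertheless, with $2.25$ two-premise clauses per atom, StartSet misses the fact that completes the theory for about 46% of all goals. For a typical missed goal, the most economical proof uses that fact on the order of $n^{1/3}$ times. With fewer than two such clauses per atom, the fraction missed tends to zero.

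Section 2 reviews StartSet and random Horn programs. Section 3 defines the missing-fact problem and encodes it in a random walk. Section 4 determines the number of uses up to constant factors (theorem 4.5). Section 5 gives the limiting failure rate of StartSet (theorem 5.1) and draws a consequence for Nimble1.

## 2 Background

This section expresses the incompleteness of StartSet as a counting property of proofs. It then introduces the random programs and recalls what is known about them.

### 2.1 StartSet and Multiplicity

Throughout, $B$ is a ground definite program and $e$ is a ground atom with $B\not\models e$. Bodies are sequences of atoms. Every atom has a head-declaration, and there are no integrity constraints. The head atoms of Ray's Omega Ground Clause are then

$$A(B,e)=\{\alpha \mid B\wedge\alpha\models e\}.$$

StartSet adds to $B$ the fact $e^*$ and, for each clause $p_0\leftarrow p_1,\dots,p_l$ and each $1\le j\le l$, the contra-positive

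$$p_j^*\leftarrow p_0^*,p_1,\dots,p_{j-1},p_{j+1},\dots,p_l.$$

Let $S(B,e)$ be the set of atoms $\alpha$ for which the resulting program entails $\alpha^*$. This is the output of StartSet with a fair search and no resource bound. An implementation can only return less.

**Definition (Multiplicity).** A **proof tree** for $e$ from $B$ and $\alpha$ is a finite tree of atoms with root $e$. Each node is either an **assumption**, which is a leaf labelled $\alpha$, or the head of a clause of $B$ whose body entries label its children. The **multiplicity** $\mu(B,\alpha,e)$ is the least number of assumptions in such a tree.

The multiplicity is finite exactly when $\alpha\in A(B,e)$. The next lemma makes precise a remark in [Ray02] §3.4.

**Lemma 2.1.** *$\alpha\in S(B,e)$ if and only if $\mu(B,\alpha,e)=1$.*

*Proof.* The contra-positives derive no unstarred atoms. So $\alpha^*$ is derivable exactly when there is a sequence $e=q_0,\dots,q_l=\alpha$ in which each $q_i$ with $i\ge1$ is a body entry of a clause with head $q_{i-1}$, whose other entries follow from $B$. Such sequences are precisely the branches from root to assumption in proof trees with one assumption. No tree has fewer, since $B\not\models e$. ∎

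### 2.2 Random Horn Programs

Fix $c_1,\dots,c_K\ge0$ and put

$$g(x)=\sum_{j=1}^K c_jx^j,\qquad \psi(x)=-\ln(1-x)-g(x),\qquad D=g''(1).$$

**Definition (Random Program).** The program $R$ has $n$ atoms. For $1\le j\le K$, each of the $n^{j+1}$ clauses with $j$ body entries is included independently with probability $1-\exp(-c_jn^{-j})$.

Thus each atom heads about $c_j$ clauses with $j$ premises.

**Definition (Regularity and Jumps).** The polynomial $g$ is **regular** if

1. $c_1<1$;
2. $\psi'$ and $\psi''$ have no common zero in $(0,1)$;
3. distinct local maxima of $\psi$ have distinct values.

A **jump** is a connected component $(a,b)$ of $\{x\in[0,1) \mid \psi(x)<\max_{y\le x}\psi(y)\}$. The total length of the jumps is denoted $J$.

The first condition says that the single-premise clauses alone are subcritical. The others exclude degenerate cases. **Regularity is assumed from now on.**

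Since $\psi'(0)>0$, $\psi(x)\to\infty$ as $x\to1$, and $(1-x)\psi'(x)$ is a polynomial, there are finitely many jumps. Each has $0<a<b<1$ and

$$\psi'(a)=0,\quad \psi''(a)<0,\quad \psi(b)=\psi(a),\quad \psi'(b)>0,\quad \psi<\psi(a)\text{ on }[0,b)\setminus\{a\}. \tag{1}$$

Outside the closures of the jumps, $\psi'>0$.

**Definition (Exponents).** For a jump $(a,b)$, put $\kappa=(1-a)^2g''(a)$, so that $\kappa>1$ by (1). Define $\beta>0$ and $\gamma>0$ by

$$\frac{\Gamma(2\beta+1)}{\Gamma(\beta+1)^2}=\kappa,\qquad \gamma=\frac1{3\beta}.$$

The left side increases from $1$ to $\infty$ with $\beta$, so the solution is unique.

### 2.3 Earlier Work

The incompleteness of StartSet, and its removal by abductive logic programming, are due to Ray [Ray02] and Ray, Broda and Russo [RBR03]. That work does not quantify the incompleteness.

The jumps themselves are known. Moore, Istrate, Demopoulos and Vardi [MIDV07] study the version of this model with fixed numbers of clauses and a fraction $d$ of facts. They show that the density of the least model tends to the first positive root of $\psi(x)=-\ln(1-d)$, provided that root is simple. For $g(x)=cx^2$ they locate the onset of discontinuity at $c=2$. Darling and Norris [DN05] and Darling, Levin and Norris [DLN04] obtain analogous results for hypergraph collapse.

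These results count the atoms that have proofs. The present paper works at the double root itself and measures the proofs. To the best of our knowledge, neither the failure rate nor the exponent $\gamma$ has been determined before.

Three ingredients are borrowed. The encoding by independent thresholds comes from epidemic theory [Sel83, ST85]. The order of exploration is Knuth's generalisation of Dijkstra's algorithm [Knu77]. The scale $n^{2/3}$ is the familiar critical window [Ald97].

## 3 Cascades

This section attaches a theory completion problem to every goal. It then explores all of these problems in a single process that reveals atoms in order of multiplicity.

### 3.1 The Missing Fact

Let $f_1,\dots,f_n$ be a uniformly random ordering of the atoms, independent of $R$. Let $B_t=R\cup\{f_1,\dots,f_t\}$, and let $M_t$ be its least model.

**Definition (Missing Fact).** For a goal $e$, let $t$ be the first index with $e\in M_t$. Put $B_e=B_{t-1}$, $\alpha_e=f_t$ and $\mu(e)=\mu(B_e,\alpha_e,e)$. The atom $\alpha_e$ is the **missing fact** of $e$.

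**Remark.** This is a leave-one-out experiment. Choose the number of facts and the goal uniformly, delete one fact at random, and condition on the goal being provable before the deletion but not after. Every goal has exactly one pivotal index $t$, so the result has the law of $(B_e,\alpha_e,e)$ for uniform $e$.

**Definition (Cascade).** A **cascade** is a non-empty set $M_t\setminus M_{t-1}$. Its **position** is $|M_{t-1}|$. Atoms of $M_{t-1}$ are called **old**, and those of the cascade **new**. For a given cascade, $N(k)$ is the number of new atoms with $\mu(e)\le k$, and $P(k)$ is the number of ordered pairs of new atoms with $\mu(e)+\mu(e')\le k$.

The cascades partition the goals. Within a cascade, StartSet recovers the missing fact for exactly $N(1)$ goals.

### 3.2 Exploration by Multiplicity

Give every body with $j\ge1$ entries its own line segment, of length $c_jn^{-j}$, and add one half-line. Give each atom an independent unit-rate Poisson process on the disjoint union. Include a clause in $R$ when its head has a point on the segment of its body. Order the atoms by their first points on the half-line. This produces the required joint distribution.

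The algorithm below scans these lines at unit speed. An atom is **found** when one of its points is met for the first time. Found atoms carry weights, and the weight of a body is the sum of the weights of its entries.

**Algorithm 3.1 (Explore).**

```
1. loop       while some atom has not been found
2. reset          give every found atom weight 0
3. new fact       resume scanning the half-line until an atom is found
                  give that atom weight 1
4. closure        while some body made of found atoms is unscanned
                      scan in full one such body of least weight
                      give its weight to each atom found on it
```

Each pass through the loop finds one cascade, and the final weights in that pass are the multiplicities. Indeed, a body that becomes available when an atom is found weighs at least as much as that atom. Bodies are therefore scanned in order of non-decreasing weight. By induction on the scan, each found atom has a proof tree whose number of assumptions equals its weight. By induction on proof trees, no tree for that atom has fewer.

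The next piece to be scanned is always determined by the points already seen, and has not been scanned before. Indexed by total length scanned, the points of the atoms thus form $n$ independent unit-rate Poisson processes. The times $E_1<\dots<E_n$ at which atoms are found are consequently the order statistics of $n$ independent exponentials. Hence

$$E_i=\sum_{j=1}^i\frac{X_j}{n-j+1},$$

with $X_1,\dots,X_n$ independent exponentials of mean one. Put $E_{n+1}=\infty$ and

$$Y_m=E_{m+1}-g(m/n)\qquad(0\le m<n).$$

Call $m$ a **record** if $Y_m>Y_j$ for all $j<m$.

**Lemma 3.2.** *Almost surely the positions of the cascades are exactly the records. For the cascade at position $m$ and an integer $k\ge1$, let $\Lambda(k)$ be the total length of the bodies with weight between $1$ and $k$. Then*

$$E_{m+N(k)}\le E_{m+1}+\Lambda(k)<E_{m+N(k)+1}. \tag{2}$$

*Proof.* The bodies made from a given set of $m$ atoms have total length $g(m/n)$. If $m$ is a position, then $Y_m$ is therefore the length of half-line scanned when its cascade opens. This length increases from each cascade to the next.

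Suppose that this cascade also contains the $(j+1)$th atom found, with $j>m$. That atom is found using only bodies made from the first $j$ atoms, so $E_{j+1}\le Y_m+g(j/n)$ and $Y_j\le Y_m$. This proves the first claim.

When all bodies of weight at most $k$ have been scanned, the time is $E_{m+1}+\Lambda(k)$ and exactly $m+N(k)$ atoms have been found. This is (2). ∎

**Lemma 3.3.** *For the cascade at position $m=xn$ and every integer $k\ge1$,*

$$\Lambda(k)=g'(x)\frac{N(k)}n+\frac{g''(x)}2\frac{P(k)}{n^2}+O\!\left(\frac{N(k)^3}{n^3}\right), \tag{3}$$

$$\Lambda(k)\le g'(x)\frac{N(k)}n+D\,\frac{N(k-1)^2}{n^2}. \tag{4}$$

*Moreover, let $k\ge0$ and $k'\ge\max(1,Kk)$, and put $s=N(k)$ and $s'=N(k')$. If $m+s'<n$, then*

$$Y_m-Y_{m+s'}<D\,\frac{s'(s'-s)}{n^2}. \tag{5}$$

*Proof.* The terms of (3) are the contributions of bodies with one, two, and at least three new entries. If a body of weight at most $k$ has two or more new entries, each of them has weight at most $k-1$. Taylor's theorem then gives (4).

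For (5), every body made from old atoms and the $s$ lightest new atoms has weight at most $k'$. So does every body whose only new entry is one of the next $s'-s$ atoms. Hence

$$\Lambda(k')\ge g(x+s/n)-g(x)+g'(x)(s'-s)/n.$$

The right inequality of (2) now gives

$$Y_m-Y_{m+s'}<\int_{s/n}^{s'/n}\bigl(g'(x+y)-g'(x)\bigr)\,dy\le D\,\frac{s'(s'-s)}{n^2}.\qquad ∎$$

Finally, put $Z_m=Y_m-\psi(m/n)=E_{m+1}+\ln(1-m/n)$. For fixed $x_1<1$ and $1\le m\le x_1n$,

$$Z_m-Z_{m-1}=\frac{X_{m+1}-1}{n-m}+O(n^{-2}). \tag{6}$$

Since $Z_0=X_1/n$, Kolmogorov's maximal inequality yields

$$\max_{m\le x_1n}|Y_m-\psi(m/n)|\to0\quad\text{in probability.} \tag{7}$$

## 4 Avalanches

This section analyses one jump $(a,b)$. It will show that:

- the jump is crossed by a single cascade;
- the counts $N$ and $P$ of that cascade satisfy $N(k)^2\approx\kappa P(k)$;
- boundedly many uses suffice to leave the critical window;
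- these facts force $N(k)$ to grow like $k^\beta$.

Write $r=n^{2/3}$. The abbreviation **whp** means with probability tending to one.

Let $m_0$ maximise $Y_m$ over $0\le m\le(a+b)n/2$. It is a record, and its cascade is called the **avalanche** of the jump. By (1) and (7), $m_0/n\to a$ in probability, and the next record divided by $n$ tends to $b$. So the avalanche contains $(b-a+o(1))n$ goals whp. For the rest of this section, $N$ and $P$ refer to the avalanche.

### 4.1 The Balance Equation

**Lemma 4.1.** *For every $\varepsilon>0$ there is $Q\ge1$ such that, for large $n$, the following hold with probability at least $1-\varepsilon$. First, $|m_0-an|\le Qr$. Second, for every integer $k\ge1$,*

$$|N(k)^2-\kappa P(k)|\le Q\bigl(r^2+rN(k)+N(k)^3/n\bigr), \tag{8}$$

$$N(k)\le Q\bigl(N(k-1)+r\bigr). \tag{9}$$

*Proof.* Fix $b'\in(b,1)$ and put $m_*=\lfloor an\rfloor$. For $i\ge0$, apply Kolmogorov's inequality to (6) on the range $|m-m_*|\le2^ir$, $m\le b'n$. The variance is $O(2^ir/n^2)$, and $r^3=n^2$. For large $W$, the probability that $|Z_m-Z_{m_*}|$ exceeds $W2^{i-1}r^2/n^2$ somewhere in this range is therefore $O(W^{-2}2^{-i})$.

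Sum over $i$ and choose $W$ large. With probability at least $1-\varepsilon$, the avalanche ends before $b'n$ and

$$|Z_m-Z_{m_*}|\le W\,\frac{r(r+|m-m_*|)}{n^2}\qquad\text{for all }m\le b'n. \tag{10}$$

Work on this event, and allow implied constants to depend on $W$.

By (1), $\psi(a)-\psi(y)$ is at least a positive constant times $(y-a)^2$ on $[0,(a+b)/2]$. Since $Y_{m_0}\ge Y_{m_*}$, (10) gives $(m_0-an)^2=O(r^2+r|m_0-an|)$. Thus $x=m_0/n$ satisfies $x-a=O(r/n)$.

For $m_0\le m_0+i\le b'n$,

$$E_{m_0+i+1}-E_{m_0+1}=-\ln\Bigl(1-\frac{i}{n-m_0}\Bigr)+Z_{m_0+i}-Z_{m_0}.$$

Put $s=N(k)$ and $z=s/(n-m_0)$, which is bounded away from $1$. Take $i=s-1$ and $i=s$, and apply (2) and (10). As $1/n=o(r^2/n^2)$, the result is

$$\Lambda(k)=-\ln(1-z)+O\bigl(r(r+s)/n^2\bigr). \tag{11}$$

The linear terms of (11) and (3) almost cancel, because $\psi'(a)=0$:

$$z-g'(x)s/n=\psi'(x)s/n=O(rs/n^2).$$

Expand $-\ln(1-z)=z+z^2/2+O(z^3)$ and compare with (3). Replacing $x$ by $a$ in the quadratic terms costs $O(rs^2/n^3)$, since $P(k)\le s^2$. What remains is

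$$\frac{s^2}{2(1-a)^2}-\frac{g''(a)}2P(k)=O(r^2+rs+s^3/n),$$

which is (8).

Comparing instead with (4), and using $-\ln(1-z)\ge z+z^2/2$, gives $s^2/2\le DN(k-1)^2+O(r^2+rs)$. This implies (9). ∎

**Remark.** Equation (8) explains the exponent. Pick two goals independently from those of multiplicity at most $k$. When $r\ll N(k)\ll n$, their multiplicities sum to at most $k$ with probability close to $1/\kappa$. For a counting function proportional to $k^\beta$, that probability is $\Gamma(\beta+1)^2/\Gamma(2\beta+1)$.

### 4.2 Leaving the Critical Window

Equation (8) says nothing while $N(k)$ is of order $r$ or less. This range is handled by showing that $Y$ falls away from its maximum at least linearly.

**Lemma 4.2.** *For all $\varepsilon,L>0$ there is $\eta>0$ such that, for large $n$, with probability at least $1-\varepsilon$,*

$$Y_{m_0}-Y_{m_0+s}\ge\eta\,rs/n^2\qquad\text{for all }1\le s\le Lr. \tag{12}$$

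*Proof.* Put $\ell=\lfloor Lr\rfloor$. By lemma 4.1 and Kolmogorov's inequality, there are constants $W_1,W_2$ such that the disjoint events

$$H_m=\Bigl\{m_0=m,\ \ \sum_{j=m+2}^{m+\ell+1}(X_j-1)\ge-W_2\sqrt r\Bigr\},\qquad |m-an|\le W_1r,$$

have total probability at least $1-\varepsilon/2$. Regard them as sets of values of $(X_1,\dots,X_n)$.

Let $h=\eta r/n$, and let $T_m$ multiply $X_{m+2},\dots,X_{m+\ell+1}$ by $1-h$. This leaves $Y_0,\dots,Y_m$ unchanged and lowers all later values. So $m_0=m$ on $T_mH_m$, and these images are disjoint.

For $1\le s\le\ell$, put $\Delta=g((m+s)/n)-g(m/n)$. On $H_m$ we have $Y_{m+s}\le Y_m$, that is, $E_{m+s+1}-E_{m+1}\le\Delta$. After applying $T_m$, therefore,

$$Y_m-Y_{m+s}\ge h\Delta\ge hs/n.$$

The last step uses $g'(m/n)\to g'(a)=1/(1-a)>1$. Hence (12) holds on every $T_mH_m$.

A change of variables, together with $\ln(1-h)\ge-h-h^2$, gives

$$\Pr(T_mH_m)=\mathbb E\Bigl[1_{H_m}(1-h)^\ell\exp\Bigl(h\sum_{j=m+2}^{m+\ell+1}X_j\Bigr)\Bigr]\ge\exp(-\eta^2L-\eta W_2)\Pr(H_m).$$

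Sum over $m$ and take $\eta$ small. ∎

**Lemma 4.3.** *If (12) holds and $n$ is large, then $N(1)\ge\min(L,\eta/D)\,r$, and $N(K^j)>Lr$ for $j=\lceil LD/\eta\rceil$.*

*Proof.* Put $s_{-1}=0$ and $s_i=N(K^i)$ for $i\ge0$. Whenever $s_i\le Lr$, inequalities (5) and (12) give $s_i-s_{i-1}>\eta r/D$. Both claims follow. ∎

### 4.3 Solving the Balance Equation

The next lemma is deterministic. For real $t\ge0$, write $N(t)=N(\lfloor t\rfloor)$.

**Lemma 4.4.** *For every $Q\ge1$ there is $L=L(Q,\kappa)$ with the following property. Let $\sigma>0$ and the integer $k_0\ge2$ be fixed. Suppose a multiset of between $\sigma n$ and $n$ positive integers has counting function $N$ and pair count $P$. Suppose these satisfy (8) and (9) for all $k\ge1$, and that $N(1)\ge\sigma r$ and $N(k_0)\ge Lr$. Then for large $n$ and all integers $k\ge1$,*

$$N(k)=\Theta\bigl(\min(n,rk^\beta)\bigr),$$

*with constants depending only on $\kappa,Q,\sigma,k_0$.*

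*Proof.* By the definition of $\beta$,

$$\int_0^1t^\beta\,\beta(1-t)^{\beta-1}dt=\frac1\kappa.$$

Let $\lambda\in(0,1)$ be the share of this integral contributed by $[0,1/2]$. Put $\theta(s)=Q(r^2/s^2+r/s+s/n)$, so that (8) reads

$$|1-\kappa P(k)/N(k)^2|\le\theta(N(k)).$$

Choose $L\ge1$ large and $0<\delta<\sigma$ small, so that $\theta(s)\le\min(\lambda/2,\sqrt\kappa-1)$ for $Lr\le s\le\delta n$.

Let $k_1$ be the largest integer with $N(k_1)\le\delta n$. By (9), $N(k_0)=O(r)$ and $N(k_1)\ge\delta n/Q-r$. In particular $k_1>k_0$ for large $n$.

**The errors are summable.** For integers $k_0\le k\le k_1/2$,

$$N(k)^2\le P(2k)\le N(2k)^2/\sqrt\kappa.$$

So doubling $k$ multiplies $N$ by at least $\kappa^{1/4}$.

Divide $(k_0,k_1]$ into blocks $(q_{i-1},q_i]$, where $q_i=\min(2^ik_0,k_1)$. Let $\theta_i$ be the maximum of $\theta(N(k))$ on block $i$. Then

$$\theta_i\le 2Qr/N(q_{i-1})+QN(q_i)/n.$$

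Geometric growth bounds the sum of the first terms starting from the first block, and the sum of the second terms starting from the last. Hence $\sum_i\theta_i=O(1)$.

Now let $u(k)$ and $v(k)$ be the maximum and minimum of $N(j)/j^\beta$ over integers $1\le j\le k$. For real $t\ge0$, we have $N(t)\le u(k)t^\beta$ if $t\le k$, and $N(t+1)\ge v(k)t^\beta$ if $t+1\le k$. Sums over $w$ below range over the multiset, and $y_+=\max(y,0)$.

**Upper bound.** For an integer $j\ge3$,

$$P(j)=\sum_{w\le j}N(j-w)\le u(j)\sum_w(j-w)_+^\beta=u(j)\int_0^jN(t)\,\beta(j-t)^{\beta-1}dt.$$

Splitting the integral at $j/2$ gives

$$\kappa P(j)\le u(j)\bigl[\lambda u(j/2)+(1-\lambda)u(j)\bigr]j^{2\beta}.$$

Suppose $u(q_i)>u(q_{i-1})$, and choose $j$ in block $i$ attaining $u(q_i)$. Then $\kappa P(j)\ge(1-\theta_i)u(j)^2j^{2\beta}$ and $u(j/2)\le u(q_{i-1})$. It follows that $(\lambda-\theta_i)u(q_i)\le\lambda u(q_{i-1})$. So for every block,

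$$u(q_i)\le(1+2\theta_i/\lambda)\,u(q_{i-1}).$$

Multiplying over the blocks yields $u(k_1)=O(u(k_0))=O(r)$.

**Lower bound.** Similarly, since $N$ vanishes on $[0,1)$,

$$P(j)\ge v(j)\sum_w(j-1-w)_+^\beta=v(j)\int_0^{j-2}N(t+1)\,\beta(j-2-t)^{\beta-1}dt.$$

Splitting at $(j-2)/2$ gives

$$\kappa P(j)\ge v(j)\bigl[\lambda v(j/2)+(1-\lambda)v(j)\bigr](j-2)^{2\beta}.$$

Suppose $v(q_i)<v(q_{i-1})$, and choose $j$ in block $i$ attaining $v(q_i)$. Then $\kappa P(j)\le(1+\theta_i)v(j)^2j^{2\beta}$ and $v(j/2)\ge v(q_{i-1})$. Also $(j/(j-2))^{2\beta}=1+O(2^{-i})$. So for every block,

$$v(q_{i-1})\le\bigl(1+O(\theta_i+2^{-i})\bigr)v(q_i).$$

Since $v(k_0)\ge\sigma rk_0^{-\beta}$, this yields $v(k_1)=\Omega(r)$.

Thus $N(k)=\Theta(rk^\beta)$ for $k\le k_1$, and in particular $rk_1^\beta=\Theta(n)$. For $k>k_1$ we have $\delta n<N(k)\le n$, which completes the proof. ∎

### 4.4 The Multiplicity Exponent

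**Theorem 4.5 (Multiplicity).** *Let $g$ be regular, and let $(a,b)$ be a jump with exponents $\beta$ and $\gamma=1/(3\beta)$. Its avalanche contains $(b-a+o(1))n$ goals whp. For every $\varepsilon>0$ there is $C$ such that, for large $n$, both of the following hold with probability at least $1-\varepsilon$.*

1. *For every integer $k\ge1$,*
$$C^{-1}\min(n,n^{2/3}k^\beta)\le N(k)\le C\min(n,n^{2/3}k^\beta).$$
2. *All but at most $\varepsilon n$ goals of the avalanche satisfy*
$$C^{-1}n^\gamma\le\mu(e)\le Cn^\gamma.$$

*Proof.* The size of the avalanche was established at the start of this section. Take $Q$ from lemma 4.1, then $L$ from lemma 4.4, then $\eta$ from lemma 4.2, allowing failure probability $\varepsilon/4$ in each probabilistic lemma. Lemma 4.3 supplies $\sigma$ and $k_0$, and lemma 4.4 proves part 1 with some constant $C_1$.

Note that $r(n^\gamma)^\beta=n$. By part 1, at most $C_1C^{-\beta}n$ goals have multiplicity below $n^\gamma/C$. This is at most $\varepsilon n/4$ when $C$ is large.

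Part 1 also gives $N(k)\ge n/C_1$ for $k\ge n^\gamma$. By (1) and (7), there is $\eta'>0$ such that whp

$$Y_{m_0}-Y_{m_0+s}\ge\eta'\qquad\text{for }n/C_1\le s\le(b-a-\varepsilon/2)n.$$

For $k\ge n^\gamma$, inequality (5) therefore gives $N(Kk)-N(k)>\eta'n/D$, unless $N(Kk)$ already exceeds $(b-a-\varepsilon/2)n$. The latter must happen after boundedly many multiplications of $k$ by $K$. This proves part 2. ∎

## 5 Relation to Progol5 and Nimble1

This section shows that the avalanches account for essentially all of the incompleteness. It then illustrates the result with two-premise clauses.

### 5.1 The Failure Rate of StartSet

**Theorem 5.1 (Failure Rate).** *Let $g$ be regular, and let $J$ be the total length of its jumps.*

1. *The fraction of goals $e$ with $\alpha_e\notin S(B_e,e)$ tends to $J$ in probability.*
2. *For a uniformly random goal $e$, the ratio $|S(B_e,e)|/|A(B_e,e)|$ converges in distribution to a variable that equals $0$ with probability $J$ and $1$ with probability $1-J$.*

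*Proof.* By theorem 4.5, the avalanches contain $(J+o(1))n$ goals whp, and only $o(n)$ of these have multiplicity one. By lemma 2.1, part 1 follows if only $o(n)$ other goals have larger multiplicity.

Fix a small $\delta>0$. Let $G$ consist of the points of $[0,1-\delta]$ at distance at least $\delta$ from every jump. On $G$, the quantity $(1-x)g'(x)$ is bounded above by a constant less than $1$.

Put $\ell=\lceil\ln^2n\rceil$. For $m/n\in G$, the event $Y_{m+\ell}\le Y_m$ forces a sum of $\ell$ of the $X_j$ to fall below a fixed fraction, less than one, of its mean. This has probability $\exp(-\Omega(\ell))$. So whp every cascade with position in $nG$ has at most $\ell$ goals.

Suppose such a cascade, at position $m$, contains a goal of multiplicity greater than one. Put $s=N(1)<\ell$. Then $m+s$ is not a record, and (5) with $k=0$, $k'=1$ gives

$$0\le Y_m-Y_{m+s}<Ds^2/n^2.$$

For fixed $m$ and $s$, the variable $Y_m-Y_{m+s}$ has density at most $n$, because it contains the independent summand $-X_{m+2}/(n-m-1)$. The displayed event therefore has probability at most $Ds^2/n$. Summing over $m$ and $s$, the expected number of goals in these exceptional cascades is at most $D\ell^4$.

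It remains to consider positions outside $nG$. By (7), each jump $(a,b)$ is followed whp by a record between $(b+\delta)n$ and $(b+2\delta)n$. The cascades with positions between $(a-\delta)n$ and $(b+\delta)n$ thus contain at most $(b-a+3\delta)n$ goals. The avalanche accounts for $(b-a+o(1))n$ of them. Positions above $(1-\delta)n$ contribute at most $\delta n$ more. Letting $\delta\to0$ proves part 1.

For part 2, write $V$ for the ratio. Condition on $R$, on $e$, on its pivotal index $t$, and on $f_1,\dots,f_{t-1}$. The missing fact $f_t$ is then uniform on $A(B_e,e)$. So $V$ is the conditional probability that $\mu(e)=1$.

Let $F$ be the event that $|M_{t-1}|/n$ is within $\delta$ of the left end of a jump. It is determined by the conditioning. It differs from the event that $e$ lies in an avalanche with probability $O(\delta)+o(1)$. By the proof of part 1,

$$\Pr(F)=J+O(\delta)+o(1),\qquad \mathbb E[V1_F]+\mathbb E[(1-V)1_{F^c}]=O(\delta)+o(1).$$

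Let $n\to\infty$ and then $\delta\to0$. ∎

**Corollary 5.2.** *Let $g$ be regular and $k_n\ge1$. The fraction of goals with $\mu(e)\le k_n$ tends in probability to $1-J$ if $k_n=o(n^\gamma)$ for every jump. It tends to $1$ if $k_n/n^\gamma\to\infty$ for every jump.*

*Proof.* Outside the avalanches, all but $o(n)$ goals have multiplicity one whp. Inside them, apply part 2 of theorem 4.5. ∎

**Remark.** Nimble1 [Ray02] repairs StartSet by SLD resolution, selecting the abduced atom once for each use. A successful computation for $\alpha_e$ therefore takes at least $\mu(e)$ steps. If it is run under a resolution bound that is $o(n^\gamma)$ for every jump, then asymptotically it recovers no larger a fraction of the missing facts than unbounded StartSet does. This limitation does not apply to procedures that reuse lemmas: forward chaining checks any one candidate in linear time.

### 5.2 Two-Premise Clauses

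**Example 5.3.** Let $g(x)=cx^2$, which is regular for $c\ne2$. For $c<2$ there is no jump, so StartSet fails on a vanishing fraction of goals. For $c>2$ there is one jump, with

$$a=\frac{1-\sqrt{1-2/c}}2,\qquad\kappa=\frac{1-a}a.$$

Three cases have simple exponents. The values of $J$ come from solving $\psi(b)=\psi(a)$ numerically.

| $c$ | $\kappa$ | $\beta$ | failure rate $J$ | uses needed |
|---|---|---|---|---|
| $(\pi+4)^2/(8\pi)\approx2.03$ | $4/\pi$ | $1/2$ | $0.17$ | $n^{2/3}$ |
| $9/4$ | $2$ | $1$ | $0.46$ | $n^{1/3}$ |
| $49/12$ | $6$ | $2$ | $0.84$ | $n^{1/6}$ |

As $c\to\infty$, we have $a\to0$ and $b\to1$, so the failure rate tends to one. As $c$ ranges over $(2,\infty)$, $\kappa$ ranges over $(1,\infty)$, so $\gamma$ takes every positive value. In particular $\gamma\to\infty$ as $c$ decreases to $2$. Just above the threshold, failures are rare, but the polynomial number of uses they require has arbitrarily high degree.

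## 6 Conclusion

In regular random ground theories, the incompleteness of StartSet is a global effect. StartSet recovers almost all missing facts where the least model grows continuously, and almost none where it jumps. Within a jump, allowing $k$ uses reaches on the order of $\min(n,n^{2/3}k^\beta)$ goals. No fixed allowance therefore improves the limiting failure rate.

The results do not cover $c_1\ge1$, degenerate jumps, integrity constraints, or the correlated clauses obtained by grounding a first-order theory. Degenerate jumps have $\kappa=1$, where the equation for $\beta$ has no positive solution. Whether the multiplicity is then superpolynomial remains open.
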